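\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Kol}{Kol}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zo}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
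\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Hessian Eigenspectra over the Entire Loss Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of an empirical risk is usually examined at parameters that were computed from the training data. Liao and Mahoney determined its limiting eigenvalue distribution for generalized linear models with Gaussian features, at a parameter chosen independently of the data. We prove that their fixed-point equation, fed with the empirical second derivatives of the loss, holds \emph{simultaneously} for all parameters, labels and loss functions. The convergence is in Kolmogorov distance, and requires no bound on the loss curvature, the feature mean or the feature covariance. Gaussianity is replaced by a weak law of large numbers for quadratic forms, which we show to be \emph{necessary} as well. Under a Hanson--Wright inequality, with $n$ samples in proportional dimension, the worst-case error over the landscape is $O(\log n/\sqrt n)$. This is optimal up to the logarithm, already for logistic regression. For Gaussian features and bounded curvature, we also show that the number of isolated eigenvalues is bounded by a constant over the whole landscape.
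\end{abstract}

\section{Introduction}

Given features $\x_1,\dots,\x_n\in\RR^p$, responses $y_1,\dots,y_n$ and a loss $\ell(y,h)$, the empirical risk $L(\w)=\frac1n\sum_i\ell(y_i,\w^\T\x_i)$ has Hessian
\begin{equation}\label{eq:hess}
\nabla^2L(\w)=\frac1n\sum_{i=1}^n\ell''(y_i,\w^\T\x_i)\,\x_i\x_i^\T,
\end{equation}
where $\ell''$ is the second derivative in $h$. Its eigenvalues measure the local curvature, count the descent directions at a saddle point, and govern the behavior of second-order methods.

Liao and Mahoney \cite{LM} computed the limiting eigenvalue distribution of \eqref{eq:hess} as $p/n\to c\in(0,\infty)$, together with a deterministic equivalent of its resolvent and equations for its isolated eigenvalues. Their features are Gaussian, and they conjectured that the eigenvalue distribution is more universal. Their parameter $\w$ is fixed before the data are drawn. This excludes minimizers, saddle points and the iterates of training algorithms, which are the points where one usually wants to know the Hessian. Later work reaches some of these points for Gaussian data, by arguments adapted to the way the point is produced (Section~\ref{sec:related}). It is natural to ask whether a single description is valid everywhere, and for which data.

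\subsection{Our approach}

We forget how the coefficients in \eqref{eq:hess} arise, and study the whole family
\begin{equation}\label{eq:H}
\HH(\dd)=\frac1n\sum_{i=1}^n d_i\,\x_i\x_i^\T,\qquad \dd\in\RR^n .
\end{equation}
The weights may have either sign and any size, and may be picked by an adversary who has seen the data. A statement valid for all $\dd$ on one event covers every parameter, every response model and every loss.

A union bound over $\dd$ costs a factor $e^{Cn}$ with $C$ large. For general independent samples, the usual bounded-difference estimate only gives a probability $e^{-c'\eps^2n}$ for an error $\eps$, which is not enough. We instead insert the samples one at a time, and move the spectral parameter so that the trace of the resolvent is nearly conserved. An error then requires many atypical quadratic forms, and this is much less likely. To allow unbounded weights we count negative eigenvalues, a quantity that is unchanged by rescaling and by congruence.

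\subsection{Our main contributions}

Let $\mu_\dd$ be the law given by the equation of \cite[Theorem~1]{LM} when the distribution of the curvature is replaced by the empirical distribution of $d_1,\dots,d_n$. We establish:
\begin{enumerate}
\item that the spectral distribution of $\HH(\dd)$ is close to $\mu_\dd$ in Kolmogorov distance, uniformly over $\dd\in\RR^n$, under weak concentration of quadratic forms, with the rate $\log n/\sqrt n$ under a Hanson--Wright inequality (Theorem~\ref{th:lsd});
\item that the concentration condition is necessary, and that the rate cannot be better than $1/\sqrt n$ (Theorem~\ref{th:opt}); and
\item that, for Gaussian features, no bounded choice of weights produces more than a constant number of isolated eigenvalues (Theorem~\ref{th:spike}).
\end{enumerate}
On the technical side, we obtain:
\begin{enumerate}\setcounter{enumi}{3}
\item a deterministic equivalent for traces of the resolvent that is uniform in $\dd$ (Theorem~\ref{th:DE}), and one for the number of negative eigenvalues (Theorem~\ref{th:ind}), on which Theorem~\ref{th:lsd} rests.
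\end{enumerate}

\subsection{Notation and organization of the paper}

\paragraph{Notations.}
We write $N=n+p$, $\imath=\sqrt{-1}$, and $\CC_+$ for the open upper half-plane. The argument $\arg$ takes values in $(-\pi,\pi]$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral (or Euclidean) and Frobenius norms. For a real symmetric $\M$, $\mu_\M$ is the empirical distribution of its eigenvalues $\lambda_j(\M)$, and the index $\ind(\M)$ is the number of negative ones. The Kolmogorov distance is $\Kol(\mu,\mu')=\sup_E|\mu((-\infty,E))-\mu'((-\infty,E))|$. Positive constants $C,c'$ may change from line to line, and never depend on $n,p,\dd$.

\paragraph{Organization of the paper.}
Section~\ref{sec:back} reviews earlier work and defines $\mu_\dd$. The theorems are stated in Section~\ref{sec:main} and applied to Hessians in Section~\ref{sec:disc}. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

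\section{Background and Preliminaries}\label{sec:back}

\subsection{Related work}\label{sec:related}

\paragraph{Hessians at a fixed parameter.}
After \cite{LM}, Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ} described the bulk and the outliers for Gaussian mixtures and losses depending on several projections. Along a training trajectory, their results concern matrices built from test data. Matrix-valued weights in Gaussian multi-index models are treated in \cite{KMP}, and sample-dependent weights are also studied in \cite{Peche}. In these works the weighted samples remain independent. They locate outliers in various models, which we do not attempt.

\paragraph{Hessians at data-dependent parameters.}
Operator-norm convergence to the population Hessian holds uniformly when $n$ is much larger than $p$ \cite{MBM}. In the proportional regime, the same fixed-point equation enters the Kac--Rice analyses of Maillard, Ben Arous and Biroli \cite{MBB} and of Asgari, Montanari and Saeed \cite{AMS}. The latter authors obtain the Hessian spectrum at the minimizer of convex problems, with matrix-valued curvature. Montanari and Wang \cite{MW} treat the Hessian after finitely many gradient steps. These works are the closest to ours in purpose, and all use Gaussian conditioning.

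For Gaussian features, bounded weights and a Lipschitz test function, uniformity in $\dd$ can be deduced from the concentration inequality of Guionnet and Zeitouni \cite{GZ} and a net. A uniform Mar\v{c}enko--Pastur law over column subsets of a Gaussian matrix appears in \cite{PG}. That route is unavailable under Assumption~\ref{as:weak} below, and by itself does not give the rate of Theorem~\ref{th:lsd} for distribution functions.

\paragraph{Random matrix theory.}
Concentration of quadratic forms is a classical sufficient condition for the Mar\v{c}enko--Pastur law \cite{BZ}. Yaskov \cite{Yaskov} proved that it is also necessary if the law is required for all projections of the data. Theorem~\ref{th:opt}(i) is a counterpart in which samples are selected rather than directions. Optimal local laws under quadratic-form concentration were recently obtained in \cite{FMPW,MM}. They concern one unweighted matrix, on regular parts of the spectrum, with failure probability $n^{-D}$ for each fixed $D$.

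Inserting rank-one terms successively and following characteristics goes back to \cite{MP}. Moving the spectral parameter adaptively is the idea of the barrier method \cite{BSS,SV} and of the random characteristics of von Soosten and Warzel \cite{vSW}. Our proof of Theorem~\ref{th:ind} builds on these ideas.

\subsection{Deterministic equivalent}

For a positive definite $\C\in\RR^{p\times p}$, $\dd\in\RR^n$ and $z\in\CC_+$, consider the equation
\begin{equation}\label{eq:fp}
\bar\Q_\dd(z)=\Big(\frac1n\sum_{i=1}^n\frac{d_i}{1+d_i\delta(z)}\,\C-z\I_p\Big)^{-1},\qquad \delta(z)=\frac1n\tr\C\bar\Q_\dd(z).
\end{equation}
We use the following known facts, which are the one-component case of \cite[Theorems~2.3 and~2.4]{FSW}. Part (i) is from \cite{FJ}.

\begin{Lemma}\label{lem:known}
Equation \eqref{eq:fp} has a unique solution $\delta(z)\in\CC_+$, and $m(z)=\frac1p\tr\bar\Q_\dd(z)$ is the Stieltjes transform of a probability measure $\mu_\dd$. Suppose that $\x_i\sim\mathcal N(\zo,\C)$ are independent, $\dd$ is deterministic, $p/n\to c\in(0,\infty)$, and $\|\C\|,\|\dd\|_\infty=O(1)$. Then, almost surely: (i) $\mu_{\HH(\dd)}-\mu_\dd\to0$ weakly; (ii) for each $\eps>0$ and all large $n$, every eigenvalue of $\HH(\dd)$ is within $\eps$ of $\supp\mu_\dd$.
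\end{Lemma}

For fixed $n,p,\C,\dd$, the \emph{$k$-fold replica} $\HH^{(k)}(\dd)$ is the matrix \eqref{eq:H} built from $kn$ independent $\mathcal N(\zo,\I_k\otimes\C)$ samples, with each weight repeated $k$ times. Replication does not change $\delta$ or $m$. Hence
\begin{equation}\label{eq:rep}
\mu_{\HH^{(k)}(\dd)}\to\mu_\dd\quad\text{weakly, almost surely, as }k\to\infty.
\end{equation}

\section{Main Results}\label{sec:main}

We treat the eigenvalue distribution in Section~\ref{sec:lsd}, the isolated eigenvalues in Section~\ref{sec:spike}, and the technical tools in Section~\ref{sec:tool}. The first assumption is in force throughout. The other two are alternatives.

\begin{Assumption}[Features]\label{as:data}
We have $\x_i=\bmu+\C^{1/2}\z_i$, with deterministic $\bmu\in\RR^p$ and positive definite $\C$. The $\z_i$ are independent copies of a vector $\z$ with $\EE\z\z^\T=\I_p$.
\end{Assumption}

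\begin{Assumption}[Weak concentration]\label{as:weak}
As $n\to\infty$, $p/n\to c\in(0,\infty)$ and, for every $t>0$,
\[
\sup_{\A=\A^\T,\ \|\A\|\le1}\PP\big(|\z^\T\A\z-\tr\A|>tp\big)\to0 .
\]
\end{Assumption}

\begin{Assumption}[Hanson--Wright inequality]\label{as:HW}
For a constant $K_0$, all real symmetric $\A$ and all $t>0$,
\[
\PP\big(|\z^\T\A\z-\tr\A|>t\big)\le2\exp\Big(-\frac1{K_0}\min\Big\{\frac{t^2}{\|\A\|_F^2},\frac t{\|\A\|}\Big\}\Big).
\]
\end{Assumption}

Assumption~\ref{as:weak} holds, for example, for i.i.d.\ entries drawn from any fixed law with mean zero and variance one \cite{Yaskov}. Assumption~\ref{as:HW} holds for independent centered sub-Gaussian entries \cite{RV}, and for centered vectors with the convex concentration property \cite{Ada}.

\subsection{Limiting spectral measure}\label{sec:lsd}

Our main theorem, proved in Appendix~\ref{pf:lsd}, bounds the worst-case error
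\[
\Delta=\sup_{\dd\in\RR^n}\Kol\big(\mu_{\HH(\dd)},\mu_\dd\big).
\]

\begin{Theorem}[Uniform spectral law]\label{th:lsd}
Let $\bmu$ and $\C$ be arbitrary.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:weak}, $\Delta\to0$ almost surely.
\item[(ii)] Under Assumption~\ref{as:HW}, there is a constant $C$ depending only on $K_0$ such that, for all $n,p\ge1$, with probability at least $1-e^{-N}$,
\[
\Delta\le C\,\frac{\sqrt N\log N}{p}.
\]
\end{enumerate}
\end{Theorem}

Nothing is assumed about the edges, gaps or density of $\mu_\dd$. This matters because the adversary controls them. The next result, proved in Appendix~\ref{pf:opt}, shows that the hypothesis of (i) cannot be weakened and that at most the logarithm can be removed from (ii).

\begin{Theorem}[Optimality]\label{th:opt}
Let $\bmu=\zo$, $\C=\I_p$ and $p/n\to c\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\max_{\dd\in\{0,1\}^n}\Kol(\mu_{\HH(\dd)},\mu_\dd)\to0$ in probability, then Assumption~\ref{as:weak} holds.
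\item[(ii)] Let $\z\sim\mathcal N(\zo,\I_p)$, $y_i\in\{\pm1\}$, $\ell(y,h)=\log(1+e^{-yh})$ and $d_i(\w)=\ell''(y_i,\w^\T\x_i)$. There is $c'>0$ such that, with probability tending to one,
\[
\sup_{\|\w\|\le3}\Kol\big(\mu_{\nabla^2L(\w)},\mu_{\dd(\w)}\big)\ge c'/\sqrt n .
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}[Beyond the proportional regime]\label{rem:quad}
Theorem~\ref{th:lsd}(ii) gives $\Delta\to0$ whenever $n=o(p^2/\log^2p)$. This range is also optimal up to logarithms: for standard Gaussian features and $n\ge p(p+1)/2$, one has $\Delta\ge1/2$ almost surely (Appendix~\ref{app:B}).
\end{Remark}

\subsection{Isolated eigenvalues}\label{sec:spike}

Theorem~\ref{th:lsd} leaves room for $\sqrt n\log n$ eigenvalues in a gap of $\mu_\dd$. For the features considered in \cite{LM} there are far fewer, as we prove in Appendix~\ref{pf:spike}.

\begin{Theorem}[Number of isolated eigenvalues]\label{th:spike}
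Let $\x_i\sim\mathcal N(\bmu,\C)$ with $\|\bmu\|,\|\C\|\le K$, and let $p/n\to c\in(0,\infty)$. There is $C=C(K,c)$ such that, for each $\eps\in(0,1)$, almost surely for all large $n$,
\[
\sup_{\|\dd\|_\infty\le K}\#\big\{j:\ \dist\big(\lambda_j(\HH(\dd)),\supp\mu_\dd\big)>\eps\big\}\le C\eps^{-2}\log(2/\eps).
\]
\end{Theorem}

\begin{Remark}[Locations of the spikes]
The empirical distribution of the weights does not determine where the spikes are. In the logistic example of \cite[Corollary~2]{LM}, a spike is created by the dependence of $d_i$ on $\x_i$. The same weights in an independent random order carry no such information. For this reason Theorem~\ref{th:spike} only counts spikes, and Theorem~\ref{th:DE} below concerns traces rather than bilinear forms.
\end{Remark}

\subsection{Technical tools: deterministic equivalents}\label{sec:tool}

The trace part of \cite[Theorem~4]{LM} also holds uniformly. The proof is in Appendix~\ref{pf:DE}.

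\begin{Theorem}[Deterministic equivalent for the resolvent]\label{th:DE}
Let Assumption~\ref{as:weak} hold and $\|\C\|\le K$. Fix $z\in\CC_+$ and deterministic matrices $\A$ with $\|\A\|\le K$. Then, almost surely,
\[
\sup_{\|\dd\|_\infty\le K}\Big|\frac1p\tr\A\big[(\HH(\dd)-z\I_p)^{-1}-\bar\Q_\dd(z)\big]\Big|\to0 .
\]
If Assumption~\ref{as:HW} holds as well, the supremum is almost surely $O(\sqrt{\log n/n})$.
\end{Theorem}

A fixed $z$ cannot resolve distribution functions at the precision of Theorem~\ref{th:lsd}. For that we work directly with the index of
\[
\bS(\bb,\dd)=\diag(\bb)+\sum_{i=1}^nd_i\z_i\z_i^\T,\qquad \bb\in\RR^p,\ \dd\in\RR^n .
\]
For $0<\rho\le p$, call $(\sigma,\omega)\in\CC_+^2$ a \emph{$\rho$-pair} for $(\bb,\dd)$ if
\begin{equation}\label{eq:pair}
\Im\sigma=1,\qquad\Big|\sum_{j=1}^p\frac1{b_j-\omega}-\sigma\Big|\le\frac\rho{40N},\qquad\Big|\omega+\sum_{i=1}^n\frac{d_i}{1+d_i\sigma}-\imath\rho\Big|\le\frac\rho4 .
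\end{equation}
The pair is \emph{exact} if both absolute values vanish. The number $\rho$ is the resolution, measured in eigenvalues. The predicted index is
\begin{equation}\label{eq:Phi}
\Phi=-\frac1\pi\Big[\sum_{j=1}^p\arg(b_j-\omega)+\sum_{i=1}^n\arg(1+d_i\sigma)+\Im(\sigma\omega)\Big].
\end{equation}

\begin{Theorem}[Deterministic equivalent for the index]\label{th:ind}
There is an absolute constant $C_0$ such that, for all deterministic $(\bb,\dd)$ and every $\rho$-pair,
\[
\PP\big(|\ind\bS(\bb,\dd)-\Phi|>C_0\rho\big)\le\beta
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:weak} holds, $\rho=\eps p$ and $\beta=e^{-Mn}$ for any fixed $\eps\in(0,1)$ and $M>0$, and $n$ exceeds a threshold that does not depend on $\bb,\dd,\sigma,\omega$.
\item[(ii)] Assumption~\ref{as:HW} holds, $\rho\ge C\log N$ and $\beta=\exp(-c'\rho^2/\log N)$, where $C,c'$ depend only on $K_0$.
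\end{enumerate}
\end{Theorem}

\section{Discussion}\label{sec:disc}

\subsection{Hessian eigenvalue distribution after training}

Suppose that $\mu_\C\to\tilde\nu$ weakly. For centered Gaussian features and deterministic weights whose empirical distribution tends weakly to $\nu$, the measure $\mu_{\HH(\dd)}$ converges almost surely to a law $\mu_{c,\nu,\tilde\nu}$ depending only on $c$ and the probability measures $\nu,\tilde\nu$ \cite{Zhang}. This is the limit in \cite[Theorem~1]{LM}.

\begin{Corollary}[Arbitrary estimators]\label{cor:est}
Let Assumption~\ref{as:weak} hold and $\mu_\C\to\tilde\nu$. Let $\hat\w$ be any function of the data. If the empirical distribution of the numbers $\ell''(y_i,\hat\w^\T\x_i)$ converges weakly to $\nu$ almost surely, then $\mu_{\nabla^2L(\hat\w)}\to\mu_{c,\nu,\tilde\nu}$ weakly almost surely.
\end{Corollary}

Training therefore affects the bulk only through the histogram of the curvatures. For a deterministic $\w$ and i.i.d.\ pairs $(\x_i,y_i)$, the hypothesis holds as soon as the law of $\ell''(y,\w^\T\x)$ converges to $\nu$. This special case gives the universality conjectured in \cite{LM}, with $\nu$ computed under the actual feature distribution.

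\subsection{Descent directions}

Evaluating Theorem~\ref{th:lsd}(ii) at $E=-\lambda$ gives the following.

\begin{Corollary}[Index over the landscape]
Under Assumption~\ref{as:HW}, with probability at least $1-e^{-N}$, for all labels, all twice differentiable losses, all $\w\in\RR^p$ and all $\lambda\in\RR$,
\[
\big|\ind(\nabla^2L(\w)+\lambda\I_p)-p\,\mu_{\dd(\w)}((-\infty,-\lambda))\big|\le C\sqrt N\log N,\qquad d_i(\w)=\ell''(y_i,\w^\T\x_i).
\]
\end{Corollary}

In particular, every local minimizer of $L(\w)+\frac\lambda2\|\w\|^2$ satisfies $\mu_{\dd(\w)}((-\infty,-\lambda))\le C\sqrt N\log N/p$. Phase retrieval, where $d_i=3(\w^\T\x_i)^2-y_i$ is unbounded and of both signs, is covered without trimming.

\subsection{Deep networks and subsampled Hessians}

Consider a network of any depth and width in which $\x_i$ enters only through a fully connected first layer. The Hessian block for the incoming weights of one first-layer neuron is $\HH(\dd)$, where $d_i$ is the second derivative of the $i$-th loss term in that neuron's pre-activation. Theorem~\ref{th:lsd} describes all these blocks, at all times and for every training algorithm. Since weights may vanish, it also covers Hessians computed on adaptively chosen mini-batches.

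\section{Conclusions}\label{sec:concl}

The equation of \cite{LM} describes the Hessian bulk at every point of the landscape, and weak concentration of quadratic forms is exactly the condition for the law to hold for all weights. Three questions remain open here: whether the logarithm in Theorem~\ref{th:lsd}(ii) is needed, whether Theorem~\ref{th:spike} holds under Assumption~\ref{as:HW} alone, and how the results extend to the matrix-valued weights of full multi-neuron Hessians.

\appendix

\section{Proofs}

We begin with Theorem~\ref{th:ind} and then prove Theorems~\ref{th:lsd}--\ref{th:DE} in order. The symbols $\EE_{k-1},\PP_{k-1}$ denote conditioning on the first $k-1$ samples. Put $\phi_k(s)=d_k/(1+d_ks)$. For $s,s'\in\CC_+\cup\{0\}$,
\begin{gather}
\phi_k(s)-\phi_k(s')=-\phi_k(s)\phi_k(s')(s-s'),\quad \Im\phi_k(s)=-|\phi_k(s)|^2\Im s,\quad |\phi_k(s)|\,\Im s\le1,\label{eq:phi}\\
\arg(1+d_ks)-\arg(1+d_ks')=\arg\big(1+\phi_k(s')(s-s')\big).\label{eq:argdiff}
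\end{gather}
There is no multiple of $2\pi$ in \eqref{eq:argdiff}, because the two arguments on the left both lie in $[0,\pi)$ or both lie in $(-\pi,0]$. We also use that, for every complex $w\ne-1$,
\begin{equation}\label{eq:arg}
|\arg(1+w)|\le C\min\{1,|w|\},\qquad|\arg(1+w)-\Im w|\le C|w|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:ind}}

In both cases we may assume that $\rho/\log N$ exceeds a large absolute constant. All constants in Steps 1--4 are absolute.

\paragraph{Step 1: the path of the spectral parameter.}
Define the deterministic quantities
\[
u_k=\phi_k(\sigma),\qquad v_k=|u_k|^2=-\Im u_k\le1,\qquad\bar\zeta_k=\omega+\sum_{i\le k}u_i,\qquad\eta_k=\rho+\sum_{i>k}v_i .
\]
By \eqref{eq:pair}, $|\Im\bar\zeta_k-\eta_k|\le\rho/4$ and $|\bar\zeta_n-\imath\rho|\le\rho/4$. Since $\rho\le\eta_k\le N$ and $\eta_{k-1}=\eta_k+v_k\le2\eta_k$, comparison with integrals gives
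\begin{equation}\label{eq:sums}
\sum_{k=1}^n\frac{v_k}{\eta_k}\le2\log N,\qquad\sum_{j\le k}\frac{v_j}{\eta_j^2}\le\frac2{\eta_k}.
\end{equation}
Let $\bS_k=\diag(\bb)+\sum_{i\le k}d_i\z_i\z_i^\T$. Starting from $\zeta_0=\omega$, define recursively
\[
\sigma_k=\tr(\bS_k-\zeta_k\I_p)^{-1},\qquad e_k=\sigma_k-\sigma,\qquad\hat u_k=\phi_k(\sigma_{k-1}),\qquad\zeta_k=\zeta_{k-1}+\hat u_k .
\]
Stop at the first index $\tau$ with $|e_\tau|>1/4$ or $|\zeta_\tau-\bar\zeta_\tau|>\rho/4$, and put $\tau=n$ if there is none. By \eqref{eq:pair}, $|e_0|\le\rho/(40N)$, so $\tau\ge1$.

\paragraph{Step 2: inserting one sample.}
Let $1\le k\le\tau$, an event determined by $\z_1,\dots,\z_{k-1}$. Then $|\hat u_k|\le\frac43|u_k|$ by \eqref{eq:phi}, and $\Im\zeta_{k-1}\ge\eta_k/2\ge3|\hat u_k|$. Hence $\Im\zeta_k\ge\eta_k/3$, and $|\lambda-\zeta|\ge\frac23|\lambda-\zeta_{k-1}|$ for real $\lambda$ and $\zeta$ on the segment $[\zeta_{k-1},\zeta_k]$. Moreover
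\[
\|(\bS_{k-1}-\zeta_{k-1}\I_p)^{-1}\|_F^2=\Im\sigma_{k-1}/\Im\zeta_{k-1}\le5/(2\eta_k).
\]
On the whole segment we therefore have
\begin{equation}\label{eq:Qb}
\|(\bS_{k-1}-\zeta\I_p)^{-1}\|\le3/\eta_k,\qquad\|(\bS_{k-1}-\zeta\I_p)^{-1}\|_F^2\le6/\eta_k .
\end{equation}
Put $\Q=(\bS_{k-1}-\zeta_k\I_p)^{-1}$, $\tilde\sigma=\tr\Q$ and $\tilde u=\phi_k(\tilde\sigma)$. These do not depend on $\z_k$. Write $\Theta(\bS,\zeta)=\sum_j\arg(\lambda_j(\bS)-\zeta)$. Taylor's formula and \eqref{eq:Qb} give
\begin{align}
\tilde\sigma-\sigma_{k-1}&=\hat u_k\tr\Q^2+O(v_k/\eta_k^2)=O(|u_k|/\eta_k),\label{eq:T1}\\
\Theta(\bS_{k-1},\zeta_k)-\Theta(\bS_{k-1},\zeta_{k-1})&=-\Im(\hat u_k\sigma_{k-1})+O(v_k/\eta_k).\label{eq:T2}
\end{align}
In particular $|\tilde\sigma-\sigma|\le1/2$, $|\tilde u|\le2|u_k|$ and $\tilde u-\hat u_k=O(v_k/\eta_k)$. Now set
\begin{gather*}
q=\z_k^\T\Q\z_k,\qquad r=\z_k^\T\Q^2\z_k,\qquad R=\phi_k(q)r,\qquad\xi_k=|q-\tilde\sigma|+\eta_k|r-\tr\Q^2|,\\
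Y_k=\eta_k(\tilde u\tr\Q^2-R),\qquad V_k=\arg\big(1+\tilde u(q-\tilde\sigma)\big),
\end{gather*}
and put $\xi_k=Y_k=V_k=0$ for $k>\tau$. The Sherman--Morrison formula gives $\sigma_k=\tilde\sigma-R$. With \eqref{eq:T1},
\begin{equation}\label{eq:e}
e_k-e_{k-1}=Y_k/\eta_k+O(v_k/\eta_k^2).
\end{equation}

Next consider the potential
\[
\Psi_k=\Theta(\bS_k,\zeta_k)+\Im(\sigma\zeta_k)+\sum_{i>k}\arg(1+d_i\sigma),\qquad\Psi_0=-\pi\Phi .
\]
For $t\in[0,1]$, adding $td_k\z_k\z_k^\T$ to $\bS_{k-1}$ multiplies $\det(\bS_{k-1}-\zeta_k\I_p)$ by $1+td_kq$, which avoids $(-\infty,0]$. By continuity in $t$, $\Theta(\bS_k,\zeta_k)-\Theta(\bS_{k-1},\zeta_k)=\arg(1+d_kq)$. By \eqref{eq:argdiff}, \eqref{eq:arg}, \eqref{eq:T1} and $\hat u_k-u_k=-u_k\hat u_ke_{k-1}$,
\begin{align*}
\arg(1+d_kq)-\arg(1+d_k\sigma)&=V_k+\arg\big(1+u_k(\tilde\sigma-\sigma)\big)\\
&=V_k+\Im(\hat u_ke_{k-1})+O(v_k|e_{k-1}|+v_k/\eta_k).
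\end{align*}
Adding \eqref{eq:T2} and the increment $\Im(\sigma\hat u_k)$ cancels the term $\Im(\hat u_ke_{k-1})$. Thus
\begin{equation}\label{eq:Psi}
\Psi_k-\Psi_{k-1}=V_k+O(v_k|e_{k-1}|+v_k/\eta_k).
\end{equation}

We claim that
\begin{equation}\label{eq:YV}
|Y_k|+|V_k|\le C\min\{1,|u_k|\xi_k\},\qquad|\EE_{k-1}Y_k|+|\EE_{k-1}V_k|\le Cv_k\,\EE_{k-1}\xi_k^2 .
\end{equation}
For $V_k$ this follows from \eqref{eq:arg} and $\EE_{k-1}q=\tilde\sigma$. For $Y_k$, note that $|r|\le\Im q/\Im\zeta_k$ and $|\tr\Q^2|\le\Im\tilde\sigma/\Im\zeta_k$. By \eqref{eq:phi}, $|R|$ and $|\tilde u\tr\Q^2|$ are then at most $3/\eta_k$, so $|Y_k|\le6$. The first identity in \eqref{eq:phi} gives
\[
Y_k=-\tilde u\,\eta_k(r-\tr\Q^2)+\tilde u\,\eta_kR\,(q-\tilde\sigma),
\]
so $|Y_k|\le6|u_k|\xi_k$. Finally, $r-\tr\Q^2$ and $q-\tilde\sigma$ are conditionally centered, and $\eta_kR+Y_k$ does not depend on $\z_k$. Hence $\EE_{k-1}Y_k=-\tilde u\,\EE_{k-1}[Y_k(q-\tilde\sigma)]$, which proves \eqref{eq:YV}.

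\paragraph{Step 3: the path is not stopped.}
For $s\ge0$ let $I_s=\{k\ge1:2^s\rho\le\eta_k<2^{s+1}\rho\}$. These are deterministic intervals of indices, $O(\log N)$ of them are nonempty, and $\sum_{k\in I_s}v_k\le2^s\rho+1\le2^{s+1}\rho$. Put
\[
h_s=\max_{k\in I_s}\Big|\sum_{j\in I_s,\,j\le k}\frac{2^s\rho}{\eta_j}Y_j\Big|,\qquad
\Omega=\Big\{\sum_sh_s\le\frac\rho{40},\ \ \Big|\sum_{k=1}^nV_k\Big|\le\rho\Big\},
\]
with $h_s=0$ for empty $I_s$. By \eqref{eq:e} and \eqref{eq:sums}, for $k\in I_s$ with $k\le\tau$,
\[
\max\{|e_{k-1}|,|e_k|\}\le\frac\rho{40N}+\frac C{\eta_k}+\frac1\rho\sum_{s'\ge s}2^{-s'}h_{s'} .
\]
On $\Omega$ this gives $|e_\tau|\le3/40$. Multiplying by $v_k$ and summing gives
\begin{equation}\label{eq:ve}
\sum_{k\le\tau}v_k|e_{k-1}|\le\frac\rho{40}+C\log N+4\sum_sh_s\le\frac{3\rho}{20}.
\end{equation}
Since $|\hat u_k-u_k|\le\frac43v_k|e_{k-1}|$, we get $|\zeta_\tau-\bar\zeta_\tau|\le\rho/5$. So on $\Omega$ neither stopping condition is met. Therefore $\tau=n$, $|e_n|\le1/4$ and $|\zeta_n-\imath\rho|\le\rho/2$. Summing \eqref{eq:Psi} with \eqref{eq:sums} and \eqref{eq:ve} yields $\Psi_n=-\pi\Phi+O(\rho)$.

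\paragraph{Step 4: from the potential to the index.}
For real $\lambda\ne0$ and $w=\zeta_n/(\lambda-\zeta_n)$, we have $\arg(1+w)=-\pi1_{\lambda<0}-\arg(\lambda-\zeta_n)$. So \eqref{eq:arg} gives
\[
|\pi1_{\lambda<0}+\arg(\lambda-\zeta_n)+\Im w|\le C|w|^2 .
\]
This also holds for $\lambda=0$, where $|w|=1$. Summing over the eigenvalues of $\bS_n$, we find on $\Omega$
\[
\big|\pi\ind\bS_n+\Theta(\bS_n,\zeta_n)+\Im(\sigma_n\zeta_n)\big|\le C|\zeta_n|^2\,\frac{\Im\sigma_n}{\Im\zeta_n}\le C\rho .
\]
Replacing $\sigma_n$ by $\sigma$ costs at most $\rho$. Thus $\pi\ind\bS_n=-\Psi_n+O(\rho)$, and $|\ind\bS_n-\Phi|\le C_0\rho$ on $\Omega$.

\paragraph{Step 5: the probability of $\Omega$ in case (i).}
By \eqref{eq:Qb}, the real and imaginary parts of $\Q$ and $\eta_k\Q^2$ have norm at most $9/(\eps p)$. By Assumption~\ref{as:weak}, for each $t>0$, $\PP_{k-1}(\xi_k>t)$ is bounded by a deterministic $o(1)$ that does not depend on $k,\bb,\dd,\sigma,\omega$. Let $W_k=|Y_k|+|V_k|\le C\min\{1,\xi_k\}$. For any fixed $\lambda>0$, it follows that $\EE_{k-1}e^{\lambda W_k}\le e$ for large $n$. Hence
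\[
\PP(\Omega^c)\le\PP\Big(\sum_kW_k>\eps p/40\Big)\le\exp(n-\lambda\eps p/40),
\]
which is at most $e^{-Mn}$ if $\lambda$ is chosen large enough.

\paragraph{Step 6: the probability of $\Omega$ in case (ii).}
The same four matrices have norm $O(1/\eta_k)$ and squared Frobenius norm $O(1/\eta_k)$. Assumption~\ref{as:HW} gives
\[
\PP_{k-1}(\xi_k>t)\le8\exp(-c'\eta_k\min\{t,t^2\}),\qquad\EE_{k-1}\xi_k^2\le C/\eta_k .
\]
Let $W$ be one of $V_k,\Re Y_k,\Im Y_k$, multiplied by a deterministic number in $[-1,1]$. By \eqref{eq:YV}, $W$ is conditionally sub-exponential, with variance factor $Cv_k/\eta_k$, scale $C/\eta_k\le C/\rho$ and mean $O(v_k/\eta_k)$. Therefore
\begin{equation}\label{eq:mgf}
\EE_{k-1}e^{\lambda W}\le\exp(C\lambda^2v_k/\eta_k),\qquad1\le\lambda\le c'\rho .
\end{equation}
With \eqref{eq:sums}, this gives $\EE\exp(\pm\lambda\sum_kV_k)\le\exp(C\lambda^2\log N)$.

On a block we have $\sum_{k\in I_s}v_k/\eta_k\le2$. Apply \eqref{eq:mgf} with $4\lambda$ in place of $\lambda$, and the maximal inequality for nonnegative supermartingales, to both signs of the real and imaginary parts of the sums defining $h_s$. Conditionally on the samples preceding $I_s$, the event $h_s>t$ then has probability at most $4\exp(C\lambda^2-2\lambda t)$. So the conditional expectation of $e^{\lambda h_s}$ is at most $e^{C\lambda^2}$. Iterating over the blocks gives $\EE\exp(\lambda\sum_sh_s)\le\exp(C\lambda^2\log N)$. Consequently
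\[
\PP(\Omega^c)\le3\exp(-\lambda\rho/40+C\lambda^2\log N).
\]
Take $\lambda$ to be a small constant times $\rho/\log N$. This is at least $1$ by hypothesis, and gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{th:lsd}}\label{pf:lsd}

We first show that an exact pair always exists after rescaling.

\begin{Lemma}\label{lem:pair}
If $0<\rho<p$ and all $b_j\ne0$, then $(t\bb,t\dd)$ has an exact $\rho$-pair for some $t>0$.
\end{Lemma}

\begin{proof}
For $t>0$ and $|x|\le p/\rho$, put
\[
\sigma=x+\imath,\qquad\omega=\imath\rho-\sum_i\frac{td_i}{1+td_i\sigma},\qquad F(x,t)=\sum_j\frac1{tb_j-\omega}-\sigma .
\]
By \eqref{eq:phi}, $\Im\omega\ge\rho$ and $|\omega|\le\rho+n$. The sum over $j$ thus has modulus at most $p/\rho$, so $\Re F\ge0$ at $x=-p/\rho$ and $\Re F\le0$ at $x=p/\rho$. Uniformly in $x$, $\Im F\to p/\rho-1>0$ as $t\to0$, and $\Im F\to-1$ as $t\to\infty$. The Poincar\'e--Miranda theorem gives a zero of $F$.
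\end{proof}

Removing $\bmu$ changes each $\HH(\dd)$ by a matrix of rank at most two, and so changes $\Delta$ by at most $2/p$. The assumptions are invariant under rotations of $\z$. We may thus take $\bmu=\zo$ and $\C=\diag(c_1,\dots,c_p)$. In case (i) let $\rho=\eps p$. In case (ii) let $\rho=C_1\sqrt N\log N$ with $C_1$ large; we may assume $\rho<p$, since otherwise the claim is trivial. Let $\beta$ be as in Theorem~\ref{th:ind}. We may assume $\beta<1/4$.

Call $(E,\dd)$ \emph{regular} if $E\ne0$ and $E$ is not an atom of $\mu_\dd$. For such a couple put $F_{E,\dd}=p\,\mu_\dd((-\infty,E))$ and $b_j=-nE/c_j$. Take $t,\sigma,\omega$ from Lemma~\ref{lem:pair}, and let $\Phi$ be the value of \eqref{eq:Phi} at $(t\bb,t\dd)$. By Sylvester's law of inertia,
\begin{equation}\label{eq:syl}
p\,\mu_{\HH(\dd)}((-\infty,E))=\ind\bS(\bb,\dd)=\ind\bS(t\bb,t\dd).
\end{equation}

\paragraph{Step 1: identifying the prediction.}
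For the $k$-fold replica, the coefficients on the right of \eqref{eq:syl} are $ktb_j$ and $td_i$, each repeated $k$ times. For these, $(\sigma,k\omega)$ is an exact $k\rho$-pair, with predicted index $k\Phi$. Gaussian vectors satisfy Assumption~\ref{as:HW}. By Theorem~\ref{th:ind}(ii), the number of eigenvalues of $\HH^{(k)}(\dd)$ below $E$ is within $C_0k\rho$ of $k\Phi$, with probability tending to one as $k\to\infty$. Together with \eqref{eq:rep}, this proves the deterministic bound
\begin{equation}\label{eq:ident}
|F_{E,\dd}-\Phi|\le C_0\rho .
\end{equation}

\paragraph{Step 2: finitely many cells.}
Let $\kappa=N/\rho$ and $\gamma=1/\lceil360\kappa^3\rceil$. The points of $\gamma\mathbb Z\cap[-1/\gamma,1/\gamma]$ divide $\RR$ into $2\gamma^{-2}+2$ closed intervals, two of them unbounded. A \emph{cell} is the set of $(\bb',\dd')$ obtained by prescribing one such interval for each $b'_j/N$ and each $d'_i$. There are at most $\exp(CN\log(2\kappa))$ cells. Assign to $(E,\dd)$ a cell containing $(t\bb,t\dd)$.

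Exactness gives $\Im\omega\ge\rho$, $|\omega|\le N$ and $|\sigma|\le\kappa$. So, for real $x$,
\[
|x-\omega/N|\ge\frac{1+|x|}{3\kappa},\qquad|1+x\sigma|\ge\max\Big\{|x|,\frac1{|\sigma|}\Big\}\ge\frac{1+|x|}{2\kappa}.
\]
Each of the four functions
\[
(x-\omega/N)^{-1},\qquad\arg(x-\omega/N),\qquad x/(1+x\sigma),\qquad\arg(1+x\sigma)
\]
therefore has derivative at most $9\kappa^2/(1+|x|)^2$ in modulus. Each varies by at most $9\kappa^2\gamma\le\rho/(40N)$ on every interval, including the unbounded ones. It follows that $(\sigma,\omega)$ is a $\rho$-pair at every point of the cell, and that \eqref{eq:Phi} varies by at most $\rho$ over the cell. By Theorem~\ref{th:ind} and \eqref{eq:ident}, each fixed point $(\bb',\dd')$ of the cell satisfies
\begin{equation}\label{eq:cell}
|\ind\bS(\bb',\dd')-F_{E,\dd}|\le C_2\rho,\qquad C_2=2C_0+1,
\end{equation}
with probability at least $1-\beta$.

\paragraph{Step 3: monotonicity and the union bound.}
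The index is nonincreasing in every coordinate of $(\bb',\dd')$. Choose a deterministic, coordinatewise nondecreasing sequence in the cell that eventually dominates each point of the cell. Along it the index, being an integer, is eventually equal to its minimum over the cell. By Fatou's lemma, this minimum satisfies \eqref{eq:cell} with probability at least $1-\beta$. The maximum is treated in the same way. So the event $\Omega_{E,\dd}$ that \eqref{eq:cell} holds throughout the cell has probability at least $1-2\beta>1/2$.

If two regular couples are assigned the same cell, their events intersect, and so their values $F_{E,\dd}$ differ by at most $2C_2\rho$. Choose one representative couple for each cell in use. On the intersection of the representatives' events, \eqref{eq:syl} gives
\[
\big|\mu_{\HH(\dd)}((-\infty,E))-\mu_\dd((-\infty,E))\big|\le3C_2\rho/p
\]
for all regular $(E,\dd)$. For each $\dd$ only countably many $E$ are excluded, so the bound extends to all $E$ by left continuity. The exceptional probability is at most $2\beta\exp(CN\log(2\kappa))$.

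In case (i), $\kappa$ is bounded for fixed $\eps$, and a large $M$ makes this probability at most $e^{-n}$. Apply the Borel--Cantelli lemma and let $\eps\to0$. In case (ii), $\beta=\exp(-c'C_1^2N\log N)$ and $\kappa\le N$, so a large $C_1$ makes it at most $e^{-N}$. \qed

\subsection{Proof of Theorem~\ref{th:opt}}\label{pf:opt}

\paragraph{Part (i).}
Suppose Assumption~\ref{as:weak} fails. Along a subsequence there are symmetric $\A$ with $\|\A\|\le1$ such that $\xi=\z^\T\A\z-\tr\A$ has $\EE|\xi|\ge\eps p$, for a fixed $\eps>0$. Let $a$ be a median of $\xi$. Breaking ties by independent randomization, choose an event $\mathcal E$ of probability $1/2$ with $\xi\ge a$ on $\mathcal E$ and $\xi\le a$ off $\mathcal E$. Let $\bSig=\EE[\z\z^\T\mid\mathcal E]$. As $\EE\xi=0$,
\[
\tr\A(\bSig-\I_p)=\EE[\xi(2\cdot1_{\mathcal E}-1)]=\EE|\xi-a|\ge\tfrac12\EE|\xi| ,
\]
and so $\|\bSig-\I_p\|_F^2\ge\eps^2p/4$. The complement of $\mathcal E$ has second-moment matrix $2\I_p-\bSig$. Hence $0\preceq\bSig\preceq2\I_p$, and after possibly exchanging the two events, $\tr\bSig\le p$.

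Let $n'=\lfloor n/3\rfloor$. Extend the sample to an infinite sequence, let $\z'_1,\dots,\z'_{n'}$ be the first samples for which $\mathcal E$ occurs, and put $\bS=\frac1n\sum_{i\le n'}\z_i'\z_i'^\T$. The $\z'_i$ are independent with second moment $\bSig$. With probability tending to one, $\bS=\HH(\dd)$ for some $\dd\in\{0,1\}^n$ with $n'$ ones. All such $\dd$ have the same law $\mu_\dd=\mu_*$, which by \eqref{eq:rep} is supported in a fixed interval $[0,C]$. Testing the hypothesis against $\log(1+\min\{x,C\})$ gives
\begin{equation}\label{eq:low}
\EE\log\det(\I_p+\bS)\ge p\int\log(1+x)\,\mu_*(dx)-o(p).
\end{equation}

For $t>0$ let $\delta_t=\delta(-t)\in(0,p/(nt)]$ and $\theta_t=n'/(n(1+\delta_t))$. Equation \eqref{eq:fp} reads $n\delta_t=p/(t+\theta_t)$. So the function $p\log(t+\theta_t)+n'\log(1+\delta_t)-n\theta_t\delta_t$ has derivative $p/(t+\theta_t)=p\,m(-t)$. It equals $p\log t+o(1)$ as $t\to\infty$. Writing $\delta=\delta_1$ and $\theta=\theta_1$, we obtain
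\begin{equation}\label{eq:shannon}
p\int\log(1+x)\,\mu_*(dx)=p\log(1+\theta)+n'J,\qquad J=\log(1+\delta)-\frac\delta{1+\delta}.
\end{equation}

For an upper bound, let $\M_k=\I_p+\frac1n\sum_{i\le k}\z_i'\z_i'^\T+\frac{n'-k}{n(1+\delta)}\bSig$. Put $\M=\M_k-\frac1n\z_k'\z_k'^\T\succeq\I_p$ and $\bar q=\frac1n\tr\bSig\M^{-1}$. The tangent bound for the logarithm at $1+\delta$, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$, give
\[
\EE_{k-1}\log\frac{\det\M_k}{\det\M}\le J+\frac{\bar q}{1+\delta},\qquad\log\frac{\det\M_{k-1}}{\det\M}\ge\frac{\bar q}{1+\delta}-\frac{2p}{n^2}.
\]
Summing over $k$ yields $\EE\log\det(\I_p+\bS)\le\log\det(\I_p+\theta\bSig)+n'J+O(1)$. Since $\tr\bSig\le p$, strong concavity of $\log(1+\theta x)$ on $[0,2]$ gives
\[
\log\det(\I_p+\theta\bSig)\le p\log(1+\theta)-\frac{\theta^2}{2(1+2\theta)^2}\|\bSig-\I_p\|_F^2 .
\]
Here $\theta$ is bounded away from zero, so the last term is at least $c'p$. This contradicts \eqref{eq:low} and \eqref{eq:shannon}.

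\paragraph{Part (ii).}
Here $d_i(\w)=g(\w^\T\x_i)$ with $g(h)=1/(2+e^h+e^{-h})$. Put $\chi_i=\|\x_i\|^2-p$, $n'=\lfloor\min\{n,p\}/2\rfloor$ and $\X_1=[\x_1,\dots,\x_{n'}]$. Define $\mathbf h\in\{0,1\}^{n'}$ by $h_i=1_{\chi_i\le0}$, and let $\hat\w=\X_1(\X_1^\T\X_1)^{-1}\mathbf h$. Then $\hat\w^\T\x_i=h_i$ for $i\le n'$. With probability tending to one, the smallest singular value of $\X_1$ is at least $\sqrt p-\sqrt{n'}-o(\sqrt n)\ge\sqrt{n'}/3$, and then $\|\hat\w\|\le3$.

Let $\dd=\dd(\hat\w)$. For $i\le n'$, the variables $d_i\chi_i$ are i.i.d., with variance $O(p)$ and mean $(g(0)-g(1))\,\EE\max\{\chi_1,0\}\ge c'\sqrt p$. Given $\X_1$, those with $i>n'$ are i.i.d.\ with variance $O(p)$. Their mean is $O(1)$, because only the coordinate of $\x_i$ along $\hat\w$ contributes to it. By Chebyshev's inequality, with probability tending to one,
\[
\frac1p\tr\HH(\dd)-\frac1n\sum_id_i=\frac1{np}\sum_id_i\chi_i\ge\frac{c'}{\sqrt n}.
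\]
By \eqref{eq:rep}, $\mu_\dd$ has mean $\frac1n\sum_id_i$ and is supported in a fixed interval $[0,C]$. With probability tending to one, $\mu_{\HH(\dd)}$ is supported there too. The difference of the means is then at most $C\Kol(\mu_{\HH(\dd)},\mu_\dd)$. \qed

\subsection{Proof of Theorem~\ref{th:spike}}\label{pf:spike}

Let $\Z=[\z_1,\dots,\z_n]$ and $K_1=2+\sqrt c$. Almost surely, $\|\Z\|\le K_1\sqrt n$ for large $n$. For $\dd'\in[-K,K]^n$, let $\mathcal G(\dd')$ be the set of $\Z'\in\RR^{p\times n}$ such that $\|\Z'\|\le K_1\sqrt n$ and all eigenvalues of
\[
\HH'=\tfrac1n\C^{1/2}\Z'\diag(\dd')\Z'^\T\C^{1/2}
\]
are within $\eps/4$ of $\supp\mu_{\dd'}$. Lemma~\ref{lem:known}(ii) applies to every deterministic sequence of weights. So, for large $n$, $\PP(\Z\in\mathcal G(\dd'))\ge1/2$ for all $\dd'$. By Gaussian isoperimetry, the Frobenius distance from $\Z$ to $\mathcal G(\dd')$ exceeds $t$ with probability at most $e^{-t^2/2}$.

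Let $\gamma$ be a small constant times $\eps$, and take a $\gamma$-net of $[-K,K]^n$ in the maximum norm with at most $(C/\eps)^n$ points. Choose $t^2=C'n\log(2/\eps)$ with $C'$ large. Almost surely for large $n$, every net point $\dd'$ then admits $\Z'\in\mathcal G(\dd')$ with $\|\Z-\Z'\|_F\le t$. The data matrix $[\x_1,\dots,\x_n]$ is within $C(t+\sqrt n)$ of $\C^{1/2}\Z'$ in Frobenius norm, and both have spectral norm $O(\sqrt n)$. Hence $\|\HH(\dd')-\HH'\|_F^2\le C\log(2/\eps)$. By the Hoffman--Wielandt inequality, all but $C\eps^{-2}\log(2/\eps)$ eigenvalues of $\HH(\dd')$ are within $\eps/2$ of $\supp\mu_{\dd'}$.

Finally let $\|\dd-\dd'\|_\infty\le\gamma$. Then $\|\HH(\dd)-\HH(\dd')\|\le C\gamma\le\eps/4$. The same bound holds for large replicas built from common samples. Weyl's inequality and \eqref{eq:rep} then show that every point of $\supp\mu_{\dd'}$ is within $\eps/4$ of $\supp\mu_\dd$. Weyl's inequality for $\HH(\dd)$ and $\HH(\dd')$ completes the proof. \qed

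\subsection{Proof of Theorem~\ref{th:DE}}\label{pf:DE}

Constants may depend on $K,c,z$, and on $K_0$ when Assumption~\ref{as:HW} is used. If $\G$ is the inverse of a complex symmetric matrix whose imaginary part is $\preceq-\Im z\,\I_p$, then $\|\G\|\le1/\Im z$ and $\Im(\x^\T\G\x)\ge\Im z\,\|\G\x\|^2$ for real $\x$. By \eqref{eq:phi} and the Sherman--Morrison formula, a real symmetric rank-one update of $\G^{-1}$ then changes $\tr\A\G$ by at most $\|\A\|/\Im z$. In particular we may take $\bmu=\zo$.

Fix $\dd$, and put $\delta=\delta(z)$ and $u_i=\phi_i(\delta)$. By \eqref{eq:fp} and the Cauchy--Schwarz inequality, $\Im\delta\ge n\,\Im z\,|\delta|^2/\tr\C$. Either $|\delta|\le1/(2K)$ and $|u_i|\le2K$, or $|u_i|\le1/\Im\delta\le C$. So the $u_i$ are bounded. Define
\[
\M_k=\frac1n\sum_{i\le k}d_i\x_i\x_i^\T+\frac1n\sum_{i>k}u_i\C-z\I_p,\qquad e_k=\frac1n\tr\C\M_k^{-1}-\delta .
\]
Then $\M_0^{-1}=\bar\Q_\dd(z)$, $e_0=0$ and $\M_n=\HH(\dd)-z\I_p$. At step $k$ put
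\[
\G=(\M_{k-1}-u_k\C/n)^{-1},\quad q=\tfrac1n\x_k^\T\G\x_k,\quad r_\A=\tfrac1n\x_k^\T\G\A\G\x_k,\quad R=\phi_k(q)r_\A .
\]
We have $|R|\le C$ and $\EE_{k-1}q=\delta+e_{k-1}+O(1/n)$. The resolvent identity and \eqref{eq:phi} give
\begin{align*}
\tr\A(\M_k^{-1}-\M_{k-1}^{-1})&=u_k\EE_{k-1}r_\A-R+O(1/n)\\
&=u_k(\EE_{k-1}r_\A-r_\A)+u_kR\,(q-\delta)+O(1/n).
\end{align*}
The first line is $O(1)$. The increment is therefore at most $C(W_k+|e_{k-1}|+1/n)$ in modulus, where
\[
W_k=\min\big\{1,\ |q-\EE_{k-1}q|+|r_\A-\EE_{k-1}r_\A|+|r_\C-\EE_{k-1}r_\C|\big\}.
\]
The same holds with $\C$ in place of $\A$, and Gr\"onwall's inequality gives $\max_k|e_k|\le\frac Cn(1+\sum_kW_k)$. Summing the increments for $\A$,
\begin{equation}\label{eq:DEfixed}
\Big|\frac1p\tr\A(\M_n^{-1}-\M_0^{-1})\Big|\le\frac Cn\Big(1+\sum_kW_k\Big).
\end{equation}

Under Assumption~\ref{as:weak}, fix $\gamma\in(0,1)$. As in Step~5 of the proof of Theorem~\ref{th:ind}, $\PP(\sum_kW_k>\gamma n)\le e^{-Mn}$ for every fixed $M$ and large $n$, uniformly in $\dd$. Under Assumption~\ref{as:HW}, $\PP_{k-1}(W_k>t)\le Ce^{-c'nt^2}$, so $\EE_{k-1}e^{c'nW_k^2}\le2$ for a smaller $c'$. Hence $\PP(\sum_kW_k>\gamma n)\le2^ne^{-c'n^2\gamma^2}$, and we take $\gamma=C'\sqrt{\log n/n}$ with $C'$ large. In both cases a union bound shows that, almost surely for large $n$, \eqref{eq:DEfixed} is at most $C\gamma$ at all points of a $\gamma$-net of $[-K,K]^n$ of size $(C/\gamma)^n$.

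If $\|\dd-\dd'\|_\infty\le\gamma$, changing the weights one at a time shows that the two normalized random traces differ by at most $\frac Cn\sum_i\min\{1,\gamma\|\x_i\|^2/n\}$. By Hoeffding's inequality this is at most $C\gamma$, outside an event of summable probability that does not depend on $\dd,\dd'$. For fixed $\dd,\dd'$, this bound and the two bounds \eqref{eq:DEfixed} are simultaneously at most $C\gamma$ with positive probability. So the deterministic quantities satisfy $|\frac1p\tr\A(\bar\Q_\dd-\bar\Q_{\dd'})|\le C\gamma$. The estimate on the net therefore extends to all of $[-K,K]^n$, which proves both claims. \qed

\section{Detailed derivations for specific models}\label{app:B}

\paragraph{Derivation of Corollary~\ref{cor:est}.}
Take any deterministic sequence of weights whose empirical distribution tends to $\nu$. For centered Gaussian features, $\mu_{\HH(\dd)}\to\mu_{c,\nu,\tilde\nu}$ by \cite{Zhang}, and Theorem~\ref{th:lsd} then gives $\mu_\dd\to\mu_{c,\nu,\tilde\nu}$. This is a deterministic statement, so it applies to almost every realization of the weights $\ell''(y_i,\hat\w^\T\x_i)$. Theorem~\ref{th:lsd}(i), applied to the actual features, concludes.

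\paragraph{Derivation of Remark~\ref{rem:quad}.}
For standard Gaussian features and $n\ge p(p+1)/2$, the matrices $\x_i\x_i^\T$ almost surely span the symmetric matrices. So $\HH(\dd)=\I_p$ for some $\dd$. With $\C=\I_p$, equation \eqref{eq:fp} gives $\delta=pm/n$ and
\[
1+zm(z)=\frac1p\sum_{i=1}^n\frac{d_i\delta(z)}{1+d_i\delta(z)} .
\]
If $\mu_\dd$ had an atom at $1$, then $|m(1+\imath\eta)|\to\infty$ as $\eta\downarrow0$. The left side would diverge while the right side stays bounded. So $\mu_\dd$ has no atom at $1$, and its Kolmogorov distance to the point mass at $1$ is at least $1/2$.

\end{document}
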